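\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cM}{\mathcal M}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cS}{\mathcal S}
\newcommand{\inj}{\mathrm{inj}}
\allowdisplaybreaks

\begin{document}

\title{Borel Summability and Melonic Limit of the Quartic $O(N)^3$ Tensor Model\\ at Imaginary Tetrahedral Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We construct the zero dimensional quartic $O(N)^3$ tensor model in the scaling for which its tetrahedral interaction survives at large $N$. The tetrahedral coupling is $ig$ and the pillow coupling is $\kappa g$, with $\re\kappa>0$. For $|\arg g|<5\pi/9$ and $|g|$ below a threshold which depends on $\kappa$ but not on $N$, the partition function does not vanish and the free energy is Borel summable uniformly in $N$. The free energy has an asymptotic expansion to all orders in $N^{-1/2}$, and the two point function converges to the solution of the melonic equation $G=1-g^2G^4-3\kappa gG^2$. The proof reveals the tensor one slice at a time, deforms the integral by an adapted complex drift, and bounds the large fields by an inequality that exploits this time ordering.
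\end{abstract}

\section{Introduction}

Quartic models of a complex tensor are under non perturbative control. Gurau \cite{Gur} constructed the melonic ones with the loop vertex expansion \cite{LVE}. Delepouve, Gurau and Rivasseau \cite{DGR} proved uniform Borel summability and Gaussian universality for arbitrary quartic $U(N)^D$ invariants, and the enhanced scaling of these invariants was treated in \cite{BDR}. These works use the fact that every such invariant is a square. It can then be split by an intermediate field whose resolvent is bounded. For interactions of higher degree see \cite{LR,KRS}.

A real tensor of rank three has one more connected quartic invariant, the tetrahedron, which is not a square. Carrozza and Tanasa \cite{CT} found the scaling in which it contributes at large $N$. The leading graphs are then those of the Sachdev--Ye--Kitaev model \cite{KT}, and the limit is not Gaussian. In this scaling the tetrahedron is $\sqrt N$ times stronger than the positive quartic invariants, called pillows, so the integral diverges at real couplings for large $N$. The stabilization by a pillow of equal strength, used in \cite{MNRS} for the Boulatov model, is therefore not available. To our knowledge the melonic limit of this model has only been derived for formal power series; see \cite{KPT} for a review and \cite{Smith} for recent work.

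The integral converges if the tetrahedral coupling is imaginary and the pillow coupling is positive. An imaginary tetrahedral coupling is also what gives real fixed points in the long range field theory of \cite{BGH}. But convergence says little about large $N$. The oscillations make the integral smaller than the integral of its modulus by a factor $e^{-cN^3}$, while perturbation theory breaks down on configurations of probability as large as $e^{-CN^{3/2}}$. The cancellations must be shown to persist on all these configurations.

We prove that they do. At weak coupling, and in the presence of a pillow coupling proportional to the tetrahedral one, the model is uniformly Borel summable and its melonic limit and $1/N$ expansion hold for the actual integral. The ratio of the two couplings can be arbitrarily small, but the radius depends on it, and the case of no pillow is not covered. We treat the free energy, the two point function and the expectations of the two interactions, but not the higher cumulants.

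The method has three steps. We follow the Polchinski flow along a Brownian path that fills the slices of the tensor in turn. We then move all large fields into an adapted drift $y$, which is kept on a ray where the tetrahedron is a pure phase. One term, cubic in $y$, remains. Cauchy--Schwarz inequalities with operator norms, as used in \cite{DGR}, overestimate it by $\sqrt N$. The third step recovers this factor, using that no slice of $y$ depends on later slices of the noise.

Several tools come from elsewhere. Drift representations of Gaussian integrals go back to F\"ollmer; see \cite{Lehec,BG} and, for the Polchinski flow, \cite{BBD}. Our potential function is of the kind used for spectral sparsification in \cite{BSS,ALO}. The estimate on Wick pairings in Lemma \ref{lem:tall} is in the manner of \cite{HT}.

Section \ref{sec:model} defines the model and states the results. Sections \ref{sec:flow}, \ref{sec:cubic} and \ref{sec:drift} contain the perturbative bounds, the cubic inequality and the deformation. Section \ref{sec:borel} concludes the proofs.

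\section{The model and the main results}\label{sec:model}

\subsection{Generalities}

We view $x\in\R^N\otimes\R^N\otimes\R^N$ as a list of $N\times N$ matrices $X_1,\dots,X_N$, its \emph{slices}. The $N\times N^2$ matrix obtained by singling out the index of color $c$ is $x_{(c)}$. The tetrahedral and pillow interactions are
\[
P(x)=\frac1{4N^{3/2}}\sum_{a,k=1}^N\Tr\big(X_aX_k^TX_aX_k^T\big),\qquad
Q(x)=\frac1{4N^2}\sum_{c=1}^3\Tr\big(x_{(c)}x_{(c)}^T\big)^2 .
\]
We write $|\cdot|$ for the Euclidean or Hilbert--Schmidt norm and $\|\cdot\|$ for the operator norm. The dot product is bilinear. The injective norm $\|x\|_{\inj}$ is the maximum of $x\cdot(e\otimes e'\otimes e'')$ over unit vectors. For real $x$,
\begin{equation}\label{eq:basic}
\|x_{(c)}\|\le\sqrt N\,\|x\|_{\inj},\qquad Q(x)\ge \frac{|x|^4}{4N^3}.
\end{equation}
The letter $\Xi$ denotes an array of independent standard real Gaussian variables. We use Gaussian concentration, the Sudakov--Fernique inequality and the net bounds $\E\|\Xi\|\le C\sqrt N$ (matrices) and $\E\|\Xi\|_{\inj}\le C\sqrt N$ (tensors); see \cite{Ver}.

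Let $W=iP+\kappa Q$ with $\re\kappa>0$, and let $\cS(g_0)=\{0<|g|<g_0,\ |\arg g|<5\pi/9\}$. For $g$ in this sector put
\begin{equation}\label{eq:omega}
\omega=1+i\tau,\qquad \tau=-\tan\frac{\arg g}4,\qquad\text{so that}\qquad g\omega^4>0,\quad \tau^2<\frac29 .
\end{equation}
The partition function and the free energy are
\[
Z(g,\kappa)=\int_{\omega\R^{N^3}}\frac{dx}{(2\pi)^{N^3/2}}\;e^{-\frac12x\cdot x-gW(x)},\qquad F_N=\frac1{N^3}\ln Z .
\]
Normalized expectations are denoted $\langle\cdot\rangle$. By \eqref{eq:basic} the integral converges absolutely and is unchanged by small variations of $\omega$. Hence $Z$ is holomorphic in $(g,\kappa)$ and continues the integral over real tensors, which is the case $g>0$.

\subsection{Feynman graphs}

A connected vacuum graph with $F$ faces, $v_t$ tetrahedra and $v_p$ pillows carries the power $N^{F-3v_t/2-2v_p}=N^{3-d}$. Its degree $d$ lies in $\frac12\mathbb N$. The formal expansion of the free energy is thus
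\[
F_N\sim\sum_{k\ge1}a_k(N)g^k,\qquad a_k(N)=\sum_da_{k,d}N^{-d}.
\]
Carrozza and Tanasa \cite{CT} proved that the graphs of degree zero are the melonic ones. These are generated by two insertions on propagators: the pillow tadpole, and two tetrahedra joined by three propagators. In our normalization this says that
\begin{equation}\label{eq:melon}
\sum_ka_{k,0}\,g^k=\tfrac12(\ln G-G+1)-\tfrac18g^2G^4-\tfrac34\kappa gG^2,\qquad G=1-g^2G^4-3\kappa gG^2,
\end{equation}
where $G=1+O(g)$.

\subsection{Summary of the results}

Fix a compact subset $\cK$ of the half plane $\re\kappa>0$. Constants $c,C>0$ may depend on $\cK$, but never on $N$ or $g$.

\medskip\noindent{\bf Uniform Borel summability.}

\begin{theorem}\label{th:borel}
There are $g_0,C>0$ such that for all $N\ge1$, $\kappa\in\cK$ and $g\in\cS(g_0)$ we have $Z(g,\kappa)\neq0$ and
\begin{equation}\label{eq:gevrey}
\Big|F_N(g,\kappa)-\sum_{k<r}a_k(N)g^k\Big|\le(C|g|)^r\Big(1+\frac r{N^{1/8}}\Big)^r\qquad\text{for all }r\ge1 .
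\end{equation}
In particular $F_N$ is Borel summable in $g$, uniformly in $N$.
\end{theorem}

The sector contains the rays $\arg g=\pm\pi/2$. There the tetrahedral coupling is real, of either sign, and the pillow coupling has a nonzero imaginary part.

\medskip\noindent{\bf The melonic limit and the $1/N$ expansion.}

\begin{theorem}\label{th:limit}
For $g_0$ small enough, all the series $F^{(d)}=\sum_ka_{k,d}g^k$ converge for $|g|<g_0$. For every $d_0$, uniformly in $g\in\cS(g_0)$ and $\kappa\in\cK$,
\[
F_N=\sum_{d<d_0}N^{-d}F^{(d)}+O(N^{-d_0}).
\]
For such $g$, for $\kappa$ in the interior of $\cK$, and with $G$ as in \eqref{eq:melon},
\[
\frac{\langle x\cdot x\rangle}{N^3}\to G,\qquad
\frac{\langle Q\rangle}{N^3}\to\frac34G^2,\qquad
\frac{\langle P\rangle}{N^3}\to-\frac{ig}4G^4 .
\]
\end{theorem}

For a Gaussian tensor $\langle P\rangle=O(N^{5/2})$. So the limit is not Gaussian, in contrast with the models of \cite{DGR}.

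\medskip\noindent{\bf The cubic inequality.} The main estimate concerns two real tensors $\eta$ and $y$ with slices $\eta_a$ and $Y_a$. It says that $\nabla P(y)\cdot\eta$ is controlled by the mass and the pillow of $y$, provided each $\eta_a$ looks Gaussian when tested against the \emph{earlier} slices of both tensors.

\begin{theorem}\label{th:cubic}
There is an absolute constant $C_0$ and, for each $N$, a measurable rule which assigns to $(\eta_k,Y_k)_{k<a}$ a Euclidean seminorm $p_a$ and a seminorm $q_a$ on $N\times N$ matrices, with the following properties. First,
\[
\E\,p_a(\Xi)^2\le1,\qquad\E\,q_a(\Xi)\le C_0,\qquad q_a(\cdot)\le C_0N^{-1/16}|\cdot| .
\]
Second, if $\|\eta\|_{\inj}\le\sqrt N$, $\sum_ap_a(\eta_a)^2\le N/4$ and $\max_aq_a(\eta_a)\le1$, then
\begin{equation}\label{eq:cubic}
|\nabla P(y)\cdot\eta|\le C_0\big(|y|^2+Q(y)\big).
\end{equation}
\end{theorem}

No independence between $Y_a$ and $\eta_a$ is required.

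\section{The perturbative flow}\label{sec:flow}

\subsection{Counting graphs}

Set $\gamma(v)=1+vN^{-1/4}$.

\begin{lemma}\label{lem:count}
The sum of the absolute amplitudes of the connected vacuum graphs on $v$ labelled vertices, divided by $v!$, is at most $N^3(C\gamma(v))^v$. Moreover $|a_{v,d}|\le C^vv^{4d}$.
\end{lemma}

\begin{proof}
A pillow can be replaced by two tetrahedra joined by two propagators that bound a face of length two. This preserves the degree. At the price of a factor $C^v$ it is thus enough to count unlabelled graphs with $v_t\le2v$ tetrahedra and no pillow.

Erase color $3$ from each tetrahedron. What remains is a connected cubic map, which determines the graph. Its faces are the $F_1+F_2$ faces of colors $1,2$ and one square per tetrahedron. Its Euler genus is therefore $k_{12}=2+v_t-F_1-F_2$. Summing over the three pairs of colors gives $k_{12}+k_{13}+k_{23}=2d$, so $k_{12}\le2d$.

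There are at most $C^m(Cm)^{2k}$ maps with $m$ edges and Euler genus $k$. Indeed, deleting the edges dual to a spanning tree of the dual map leaves a plane tree with $k$ extra edges, possibly twisted. The deleted edges are non crossing chords of its single face. Since $d\le Cv$, there are at most $C^vv^{4d}$ graphs of degree $d$, which proves the second claim.

If $4d\le v$, then $v^{4d}N^{-d}\le\gamma(v)^v$. The graphs with $4d>v$ contribute at most $N^{3-v/4}C^v(4v-1)!!/v!\le N^3(C\gamma(v))^v$.
\end{proof}

\subsection{The flow along a Brownian path}

For $t\in(a-1,a]$ let $\Pi_t$ be the projection on the slice $a$, and let $C_t=\int_t^N\Pi_s\,ds$. Under $\PP$, let $(w_t)_{0\le t\le N}$ be the Gaussian martingale with $w_0=0$ and covariance rate $\Pi_t$. Its filtration is $(\cF_t)$. The formal series
\[
\Phi_t(x)=\ln\E\,e^{-gW(x+C_t^{1/2}\Xi)}
\]
solves $\partial_t\Phi+\frac12\Tr\Pi_t\nabla^2\Phi+\frac12\nabla\Phi\cdot\Pi_t\nabla\Phi=0$ with $\Phi_N=-gW$. Solve
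\[
z_t=w_t+\int_0^t\Pi_sb_s\,ds,\qquad b_t=\nabla\Phi_t(z_t),
\]
order by order in $g$, and put $M_t=\nabla^2\Phi_t(z_t)$. By It\^o's formula,
\begin{equation}\label{eq:ito}
b_t=\int_0^tM_s\,dw_s,\qquad d\,\Phi_t(z_t)=b_t\cdot dw_t+\tfrac12b_t\cdot\Pi_tb_t\,dt .
\end{equation}

We use three small constants, chosen in this order: $\delta$, then $\delta_1$, then $g_0$. Put
\begin{equation}\label{eq:param}
L^2=\delta_1/|g|,\qquad K=\lceil L^2N^{1/8}\rceil .
\end{equation}
Then $|g|\gamma(8K)\le17\delta_1$, and $L$ is as large as we wish when $g_0$ is small. A quantity is \emph{negligible} if it is at most $e^{-cK}$. Negligible quantities absorb fixed powers of $N$ and $K$.

From now on $z_t,b_t,M_t$ denote these series truncated after order $K$ and evaluated at $g$. The linear relations between them remain exact. Write $z=z_N$ and $\varphi=N^3\sum_{k\le K}a_k(N)g^k$. Define the errors
\[
\cE=-gW(z)-\varphi-\int b\cdot dw-\frac12\int b\cdot\Pi b\,dt,\qquad \cE'=b_N+g\nabla W(z).
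\]
By \eqref{eq:ito} they are polynomials in $g$ with no term of order $\le K$. Let $\cM$ be the integral operator on $L^2([0,N];\mathbb C^{N^3})$ with kernel $\mathbf 1_{s<t}\,\Pi_tM_t\Pi_s$.

The function $\Phi_t$ is even in each slice, and the future slices of $z_t$ vanish. Hence $C_tM_t\Pi_t=\Pi_tC_tM_t\Pi_t$, while $z=\int(1+C_tM_t)\,dw_t$. Put
\[
\tilde z=\int\big(1+\mathbf 1_{\|M_t\|\le1}C_tM_t\big)\,dw_t .
\]
If $\xi$ is $\re\tilde z$ or $\im\tilde z$, then $\xi=\int\Gamma_t\,dw_t$ with $\Gamma_t=\Pi_t\Gamma_t\Pi_t$ real and $\|\Gamma_t\|\le2$. Adding an integral against an independent noise, with covariance rate $4\Pi_t-\Gamma_t\Gamma_t^T$, turns $\xi$ into $2\Xi$. By Jensen's inequality, $\E f(\xi)\le\E f(2\Xi)$ for convex $f$. The same holds for the slice $\xi_a$ conditionally on $\cF_{a-1}$. In particular, if $q\le\varsigma|\cdot|$ is a seminorm and $p$ is a Euclidean seminorm with $\E p(\Xi)^2\le1$, then
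\begin{equation}\label{eq:subg}
\PP\big(q(\xi)\ge2\E q(\Xi)+u\big)\le2e^{-u^2/16\varsigma^2},\qquad \E\,e^{p(\xi)^2/16}\le2 ,
\end{equation}
and likewise for $\xi_a$ given $\cF_{a-1}$.

\begin{lemma}\label{lem:good}
Outside an event $\mathcal B$ of negligible probability:
\begin{enumerate}
\item[(i)] $\|\cM\|\le\delta$ and $\|g\nabla^2W(z)\|\le\delta$;
\item[(ii)] $|\cE|$, $|\cE'|$ and $|z-\tilde z|$ are negligible;
\item[(iii)] $\re\tilde z$ and $\im\tilde z$ have injective norm at most $L\sqrt N$;
\item[(iv)] $\sup_t|w_t|^2+\int|\Pi b|^2dt\le e^K$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $O_k$, $k\ge1$, be the coefficient of $g^k$ in one of the operators $M_t$, $\cM$, $g\nabla^2W(z)$, or in one of the vectors $b_t$, $z$, $g\nabla W(z)$. For vectors take $\ell=1$ below. We claim that
\begin{equation}\label{eq:moments}
\E\Tr(O_kO_k^*)^\ell\le N^3(C\gamma(v))^v,\qquad v=2\ell k .
\end{equation}

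Iterating the equation for $z_t$ expresses $O_k$ as $1/k!$ times a sum over connected diagrams on $k$ labelled vertices. They have two open legs, or one for a vector. An internal edge is either a propagator $C_s$ from the expansion of $\Phi_s$, or an oriented tree edge $\Pi_s\,ds$. The other legs carry factors $w_s$. Truncation only removes diagrams.

Taking the trace and applying Wick's theorem to $w$ produces connected vacuum graphs on $v$ vertices. Distributing the labels turns the prefactor into $1/v!$. Every edge carries a diagonal matrix with nonnegative entries. Since $C_s\le1$, $\E w_sw_{s'}^T\le1$ and $\int\Pi_s\,ds=1$, each term is bounded by the absolute amplitude of its graph. A term is determined by the labelled graph, the type and orientation of each edge, and one root leg. This is at most $C^v$ choices per graph, so Lemma \ref{lem:count} gives \eqref{eq:moments}.

For $v\le8K$ the bound becomes $|g|^v\,\E\Tr(O_kO_k^*)^\ell\le N^3(C\delta_1)^v$. The operators have $k\le2K+1$. Take $\ell=\lceil K/k\rceil$, so that $2K\le v\le8K$. If $\delta_1$ is small, Markov's inequality gives
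\[
\PP\big(|g|^k\|O_k\|>2^{-k}\delta\big)\le N^3(2C\delta_1/\delta)^v\le N^3e^{-2K}.
\]
This proves (i). It also shows that $\PP(\|M_t\|>1)$ is negligible for each $t$. The case $\ell=2$ gives $\E\|M_t\|^4\le N^3$, so $\E|z-\tilde z|^2$ is negligible by It\^o's isometry.

The errors only contain orders above $K$. They come from $g\nabla W(z)$, from $gW(z)=\frac14z\cdot g\nabla W(z)$ and from $b\cdot\Pi b$. The vector bounds and Cauchy--Schwarz show that $\E|\cE|$ and $\E|\cE'|$ are negligible, which gives (ii). Property (iii) follows from \eqref{eq:subg} with $\varsigma=1$, and (iv) from Markov's and Doob's inequalities.
\end{proof}

\section{The cubic inequality}\label{sec:cubic}

In this section we prove Theorem \ref{th:cubic}. All constants are absolute. For bounded $N$ the theorem is trivial, since $|\nabla P(y)\cdot\eta|\le C|y|^3$. So we assume that $N$ is large.

\subsection{Gaussian estimates}

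\begin{lemma}\label{lem:tall}
Let $\mathcal L=\sum_i\Xi_iA_i$, where the $A_i$ are real matrices with at most $N^2$ columns. If $\|\sum A_i^TA_i\|\le1$ and $\|\sum A_iA_i^T\|\le\epsilon:=3N^{-1/8}$, then $\E\|\mathcal L\|\le C$.
\end{lemma}

\begin{proof}
At the cost of a factor $\sqrt2$ we may take complex Gaussian coefficients. Then $\E\Tr(\mathcal L^*\mathcal L)^\ell$ is a sum over permutations $\pi$, the $j$-th letter $A$ being paired with the $\pi(j)$-th letter $A^T$.

Read such a word from right to left, storing the index of each open pair in an auxiliary tensor factor. Opening a pair with $A$ is the map $u\mapsto\sum_ie_i\otimes A_iu$, of norm at most $1$. Opening it with $A^T$ has norm at most $\sqrt\epsilon$. Closing a pair is the adjoint map. The term of $\pi$ is thus at most $N^2\epsilon^k$, where $k=\#\{j:\pi(j)>j\}$.

The number of permutations with a given $k$ is an Eulerian number. It also counts permutations with $k+1$ ascending runs, so it is at most $(k+1)^\ell\le e^{k\ell}$. For $\ell=\lceil\frac1{16}\ln N\rceil$ the total is at most $2N^2$, and $(2N^2)^{1/2\ell}\le C$.
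\end{proof}

We identify $N\times N$ matrices with $\R^N\otimes\R^N$, so that $\langle U,(Y\otimes\zeta)V\rangle=\langle\zeta,U^TYV\rangle$. For an operator $F$ on this space, $\bar F$ is its partial trace over the second factor. Call a seminorm \emph{admissible} if it has Gaussian mean at most $C$ and is bounded by $CN^{-1/16}|\cdot|$. Put $r=\lceil\sqrt N\rceil$.

\begin{lemma}\label{lem:semi}
Let $N^{}\le F\le3N^{11/4}$ and $1\le R,R'\le N^{1/8}$ be symmetric operators on $\R^N\otimes\R^N$. There is an admissible seminorm $q$ such that $q(\zeta)\le1$ implies $\|\zeta\|\le\sqrt N$ and
\begin{align}
|F^{1/2}(Y\otimes\zeta)R^{1/2}|^2&\le\Tr(Y^T\bar FY\bar R)&&\text{for all }Y,\label{eq:E1}\\
|\langle\zeta,U^TYV\rangle|&\le|R^{-1/2}U|\,|\bar R^{1/2}YV|+|R'^{-1/2}V|\,|\bar R'^{1/2}Y^TU|&&\text{for all $U,V$, if }\operatorname{rank}Y\le r.\label{eq:E2}
\end{align}
\end{lemma}

\begin{proof}
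We take the maximum of three seminorms, the first being $\|\zeta\|/\sqrt N$. Note that $\bar F\ge N^2$ and $\bar R,\bar R'\ge N$.

The second is the norm of the map $X\mapsto F^{1/2}(\bar F^{-1/2}X\bar R^{-1/2}\otimes\zeta)R^{1/2}$. For Gaussian $\zeta$ the image has mean square norm $|X|^2$. As a linear function of $X\otimes\zeta$ the map has squared norm at most $\|F\|\,\|R\|/N^3\le3N^{-1/8}$. These are the two hypotheses of Lemma \ref{lem:tall}, and the latter also bounds the squared Lipschitz constant.

For the third, consider the set of $N\times r$ matrices
\[
\mathcal T=\{U^TX:\ |R^{-1/2}U|\le1,\ |\bar R^{1/2}X|\le1\},
\]
and the set $\mathcal T'$ defined likewise with $R'$. Their radii are at most $N^{-7/16}$. The Gaussian width $\E\sup_{\mathcal T}\langle\Xi,\cdot\rangle$ is the mean norm of the map $X\mapsto R^{1/2}(\bar R^{-1/2}X\Xi^T)$. Lemma \ref{lem:tall} applies to it, with second variance at most $r\|R\|/N$. So both widths are bounded.

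Let the third seminorm be the supremum of $|\langle\zeta,u\sigma v^T\rangle|$. Here $u,v$ are $N\times r$ isometries and $\sigma\ge0$ is diagonal, with $u\sigma\in\mathcal T$ and $v\sigma\in\mathcal T'$. Comparing column norms gives $|\sigma-\sigma'|\le|v\sigma-v'\sigma'|$, whence
\[
|u\sigma v^T-u'\sigma'v'^T|\le|u\sigma-u'\sigma'|+2|v\sigma-v'\sigma'| .
\]
By Sudakov--Fernique its mean is at most $\sqrt5$ times the sum of the two widths. It is therefore admissible. Finally, if $U^TYV=u\sigma v^T$ is a singular value decomposition, then $u\sigma=U^T(YVv)$ and $v\sigma=V^T(Y^TUu)$. Both sets are stable under contraction by scalars, so \eqref{eq:E2} follows.
\end{proof}

\subsection{Reductions}

With $\zeta_a=\eta_a^T$ we have $\nabla P(y)\cdot\eta=T(U,V)$ for $U_k=Y_k$ and $V_k=Y_k^T$, where
\[
T(U,V)=N^{-3/2}\sum_{a,k}\langle\zeta_a,U_k^TY_aV_k\rangle .
\]
Apply the injective bound on $\eta$ for each value of the three indices that it does not carry. Cauchy--Schwarz then gives
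\begin{equation}\label{eq:inj}
|T(U,V)|\le|y|\,|U|\,|V|/N .
\end{equation}
With \eqref{eq:basic} this proves \eqref{eq:cubic} if $|y|\le N$ or $|y|\ge N^2$. If $N^{7/4}\le|y|\le N^2$, then $Q(y)\ge\frac14N^{1/2}|y|^2$, and \eqref{eq:cubic} for $N^{-1/4}y$ implies it for $y$. So we run the construction below for both $y$ and $N^{-1/4}y$, and we may assume $N\le|y|\le N^{7/4}$.

Write $Q=Q(y)$, $S=\sum_kY_kY_k^T$ and $S'=\sum_kY_k^TY_k$. Then
\begin{equation}\label{eq:Q}
|S|^2+|S'|^2+\sum_{k,l}\langle Y_k,Y_l\rangle^2=4N^2Q .
\end{equation}
The form $T$ is unchanged by a common rotation of the index $k$ of $U$ and $V$. We may thus assume that the $U_k$ are orthogonal. Those with $|U_k|^2>N^{11/4}$ have total square norm at most $4QN^{-3/4}$. By \eqref{eq:inj} they contribute at most $4Q$, and we discard them with the corresponding $V_k$.

Let $E_j$ be the spectral projection of $S$ on $(4^{j-1}N^2,4^jN^2]$ for $j\ge1$, and on $[0,N^2]$ for $j=0$. Define $E'_j$ from $S'$ in the same way. Only $j\le\lceil\log_2N\rceil$ occur, and
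\[
T(U,V)=\sum_jT(E_{\ge j}U,E'_jV)+\sum_jT(E_jU,E'_{>j}V).
\]
We bound the absolute value of the first sum, which we call $T_1$. The second is treated identically after transposing $Y_a$ and $\zeta_a$. In all, the construction is run four times. The final $p_a^2$ is the average, and the final $q_a$ the maximum, of the four that we obtain. In each run we may therefore assume $\sum_ap_a^2\le N$, where $p_a$ abbreviates $p_a(\eta_a)$.

\subsection{The potential}

Let $\mathcal H$ be the space of pairs $(U,V)$ of $N\times N$ matrices. An operator $\rho$ on $\mathcal H$ has diagonal blocks $\rho_U,\rho_V$ and an off diagonal block $\rho_{UV}$. Put
\[
\Delta_a=N^{-3/2}\begin{pmatrix}0&Y_a\otimes\zeta_a\\Y_a^T\otimes\zeta_a^T&0\end{pmatrix},\qquad
\Gamma_a=(Y_aY_a^T,\,Y_a^TY_a),\qquad m(\rho)=(m_U,m_V)=\frac{(\bar\rho_U,\bar\rho_V)}{N^2}.
\]
We maximize over families $(\rho_j)$ of symmetric operators on $\mathcal H$ subject to
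\begin{equation}\label{eq:feas}
N\le\rho_j\le3N^{11/4},\qquad m_V(\rho_j)\le2\cdot4^j .
\end{equation}
Let $\alpha=1/16$ and $\Psi(\rho)=N\Tr\psi(\rho/N)$, where $\psi(t)=(1-\alpha)t+\alpha-t^{1-\alpha}$. This function is convex, and $0\le\psi(t)\le t-1$ for $t\ge1$. With a constant $C_1$ fixed below, define
\begin{align*}
J_a={}&\sum_j\Big[\sum_{k\le a}\Tr\Delta_k\rho_j-2^j\Psi(\rho_j)-2^{-j/2}\Big(N^2|m(\rho_j)-1|^2+C_1\sum_{k\le a}\langle\Gamma_k,m(\rho_j)\rangle\Big)\Big]-\pi_a|o|^2,\\
o={}&\sum_j(\rho_j)_{UV},\qquad\pi_a=\frac2{N^2}+\frac2{N^3}\sum_{k\le a}p_k^2\le\frac4{N^2}.
\end{align*}
The function $J_{a-1}$ is strictly concave and depends only on the slices before $a$. Let $(\rho_j^0)$ be its maximizer, $o^0$ the corresponding value of $o$, and $R_j=(\rho_j^0/N)^\alpha$. By \eqref{eq:feas}, $1\le R_j\le N^{1/8}$.

We now define the seminorms. Define the matrix $H(\zeta)$ by $\langle Y,H(\zeta)\rangle=\langle Y\otimes\zeta,o^0\rangle$ for all $Y$. Let $p_a=|H(\zeta_a)|/|o^0|$, or $0$ if $o^0=0$. Its Gaussian mean square is at most one. Let $q_a$ be the maximum over $j$ of the seminorms of Lemma \ref{lem:semi} for
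\[
(F,R,R')=(\rho^0_{j,V},R_{j,V},R_{j,U})\ \text{ at }\zeta_a^T,\qquad (F,R,R')=(\rho^0_{j,U},R_{j,V},R_{j,U})\ \text{ at }\zeta_a,
\]
together with those obtained by exchanging $R$ and $R'$. By Gaussian concentration, a maximum of $O(\ln N)$ admissible seminorms is admissible.

We shall prove that, when $q_a(\eta_a)\le1$,
\begin{equation}\label{eq:step}
\max J_a\le\max J_{a-1}+|Y_a|^2+C|Y_a|^4/N^2 .
\end{equation}
Since $\max J_0=0$, it follows by \eqref{eq:Q} that $\max J_N\le|y|^2+CQ$.

Evaluate $J_N$ at $\rho_j=N+\sum_k\xi_k^j(\xi_k^j)^T$, with $\xi^j_k=(E_{\ge j}U_k,\pm E'_jV_k)$. This family satisfies \eqref{eq:feas}, and the terms linear in $\Delta$ add up to $\pm2T_1$. The penalties are bounded as follows.
\begin{itemize}
\item For $j\ge1$, $\Psi(\rho_j)\le\Tr SE_{\ge j}+\Tr S'E'_j\le C4^{-j}Q$. Also $\Psi(\rho_0)\le2|y|^2$.
\item We have $0\le m(\rho_j)-1\le(S,S')/N^2$ and $\sum_k\Gamma_k=(S,S')$. So the bracket multiplying $2^{-j/2}$ is at most $C(|y|^2+Q)$.
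\item The operator $o$ is, up to sign, an orthogonal projection of $\sum_kU_k\otimes V_k$. So $|o|^2\le4N^2Q$.
\end{itemize}
Hence $|T_1|\le C(|y|^2+Q)$. It remains to prove \eqref{eq:step}.

\subsection{One step}

Drop the index $a$ from $Y,\zeta,\Delta,\Gamma$. Let $(\rho_j)$ satisfy \eqref{eq:feas}, and set
\[
\Lambda_j=\rho_j^{1/2}-(\rho_j^0)^{1/2},\qquad s_j=|R_j^{-1/2}\Lambda_j|,\qquad m_j=m(\rho_j),\qquad m_j^0=m(\rho^0_j).
\]
The inequality of arithmetic and geometric means gives $\psi(t)\ge\alpha(\sqrt t-1)^2$. Also $\psi(t)-\psi(t_0)-\psi'(t_0)(t-t_0)=t_0^{1-\alpha}\psi(t/t_0)$. Expanding in the eigenbases of $\rho_j$ and $\rho_j^0$, we find that $\Psi(\rho_j)$ exceeds its linearization at $\rho_j^0$ by at least $\alpha s_j^2$. Optimality of $(\rho_j^0)$ on a convex set therefore yields
\begin{equation}\label{eq:concave}
J_{a-1}(\rho)\le\max J_{a-1}-\sum_j\Big(\alpha2^js_j^2+2^{-j/2}N^2|m_j-m_j^0|^2\Big)-\frac2{N^2}|o-o^0|^2 .
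\end{equation}

\noindent{\bf First order.} By the definition of $p_a$, and since $p_a^2\le N$,
\begin{equation}\label{eq:first}
\sum_j\Tr\Delta\rho_j^0\le|Y|^2+\frac{p_a^2}{N^3}|o^0|^2\le|Y|^2+(\pi_a-\pi_{a-1})|o|^2+\frac2{N^2}|o-o^0|^2 .
\end{equation}

\noindent{\bf Second order.} We claim that, for each $j$,
\begin{equation}\label{eq:second}
\Tr\Delta(\rho_j-\rho_j^0)\le\alpha2^js_j^2+C_22^{-j/2}\big(\langle\Gamma,m_j+m_j^0\rangle+|Y|^4/N^2\big).
\end{equation}
Omit the index $j$. The left side is $2\Tr\Lambda\Delta(\rho^0)^{1/2}+\Tr\Lambda\Delta\Lambda$. For $F\ge0$ on $\mathcal H$ put
\[
\mathcal C_Y(F)=N^{-3}\big[\Tr(Y^T\bar F_UY\bar R_V)+\Tr(Y^T\bar R_UY\bar F_V)\big].
\]
Operator concavity of $t^\alpha$ gives $\bar R_U\le N(m_U^0)^\alpha$ and $\bar R_V\le N(m_V^0)^\alpha$. In the first trace use $(m_V^0)^\alpha\le2\cdot2^{j/4}$. In the second, expand in the eigenbases on the two sides of $Y$ and use
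\[
\lambda^\alpha\mu\le\lambda+\mu^{1/(1-\alpha)}\le\lambda+2\cdot2^{j/4}\mu\qquad(0\le\mu\le2\cdot4^j).
\]
This shows that
\begin{equation}\label{eq:cost}
\mathcal C_Y(\rho)+\mathcal C_Y(\rho^0)\le C2^{j/4}\langle\Gamma,m+m^0\rangle .
\end{equation}
The same bound holds for $\mathcal C_{Y'}$ if $Y'$ is the part of $Y$ carried by its $r$ largest singular values.

A positive operator on $\mathcal H$ is at most twice its block diagonal part. So \eqref{eq:E1} gives
\[
|\Tr\Lambda\Delta(\rho^0)^{1/2}|\le s\,|R^{1/2}\Delta(\rho^0)^{1/2}|\le2s\,\mathcal C_Y(\rho^0)^{1/2}.
\]
Split $\Delta=\Delta'+\Delta''$ according to $Y=Y'+Y''$. Apply \eqref{eq:E2} to each column $(U,V)$ of $\Lambda$. By the Schur complement formula, $|R_U^{-1/2}U|$ and $|R_V^{-1/2}V|$ are at most $|R^{-1/2}(U,V)|$. Summing over the columns gives
\[
|\Tr\Lambda\Delta'\Lambda|\le Cs\,\mathcal C_{Y'}(\Lambda^2)^{1/2},\qquad\text{and}\qquad\Lambda^2\le2\rho+2\rho^0 .
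\]
For the remainder use $\|Y''\|\le|Y|/\sqrt r$, $\|\zeta\|\le\sqrt N$ and $|\Lambda|\le N^{1/16}s$. If $|Y|\le2^jN^{17/16}$, then
\[
|\Tr\Lambda\Delta''\Lambda|\le\frac{\|Y''\|}N|\Lambda|^2\le2^jN^{-1/16}s^2\le\frac\alpha22^js^2 .
\]
Otherwise, the constraint on $m_V$ and $m_V^0$ gives
\[
|\Tr\Lambda\Delta''\Lambda|\le\frac2N|\Lambda|\Big(\Tr Y^TY\,\overline{(\Lambda^2)}_V\Big)^{1/2}\le Cs\,2^jN^{1/16}|Y|\le Cs\,\frac{|Y|^2}N .
\]
Collecting these bounds and using $Csu\le\frac\alpha22^js^2+C'2^{-j}u^2$ proves \eqref{eq:second}.

Finally $|\Gamma|^2\le2|Y|^4$, so
\[
C_2\langle\Gamma,m_j+m_j^0\rangle\le2C_2\langle\Gamma,m_j\rangle+N^2|m_j-m_j^0|^2+C_2^2|Y|^4/N^2 .
\]
Take $C_1=2C_2$. Adding \eqref{eq:concave}, \eqref{eq:first} and \eqref{eq:second} gives \eqref{eq:step}. This completes the proof of Theorem \ref{th:cubic}. \qed

\section{The complex drift}\label{sec:drift}

\subsection{Moving the large fields into a drift}

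We change the law of $w$ so that all the good events hold surely. The events of Theorem \ref{th:cubic} depend on the drift produced by this change, so we proceed slice by slice.

Suppose that random variables $D_a\ge0$ are given recursively, with $D_a$ measurable for $\cF_a$ and $\E(D_a|\cF_{a-1})\le D_{a-1}$. Assume $D_0\le1/2$. Put $h_a=(1-D_a)_+$. By Jensen's inequality $\E(h_a|\cF_{a-1})\ge h_{a-1}$.

For $t\in[a-1,a]$ let $H_t=\E(h_a|\cF_t)$. The martingale representation theorem gives $dH_t=H_t\,u_t\cdot dw_t$ as long as $H_t>0$, with $u_t=\Pi_tu_t$. Set $Y_a=-\int_{a-1}^au_t\,dt$ if $h_1,\dots,h_a>0$, and $Y_a=0$ otherwise. Since $Y_a$ is determined by $D_1,\dots,D_a$, the variable $D_{a+1}$ may depend on it.

Define a probability measure by
\[
\frac{d\tilde\PP}{d\PP}=\prod_{a=1}^N\frac{h_a}{\E(h_a|\cF_{a-1})}\le\frac1{h_0},
\]
the product being zero if some $h_a$ vanishes. Under $\tilde\PP$ we have $D_N<1$ almost surely. Put
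\[
y_t=-\int_0^tu_s\,ds,\qquad y=y_N,\qquad A=\int_0^N|u_t|^2dt,\qquad B_t=w_t+y_t .
\]
The slices of $y$ are the $Y_a$, and $|y|^2\le A$. By Girsanov's theorem $B$ has under $\tilde\PP$ the law that $w$ has under $\PP$. The logarithm of the density is $\int u\cdot dB+A/2$, which is thus at most $-\ln h_0$. Therefore
\begin{equation}\label{eq:A}
\tilde\E\,e^{A/8}\le h_0^{-1/2}\;\tilde\E\,e^{-\frac12\int u\cdot dB-A/8}\le h_0^{-1/2}.
\end{equation}

We now choose $D_a$. Let $\varepsilon=c_1/L$, with $c_1$ small depending on $\cK$. For $\xi=\re\tilde z$ and $\xi=\im\tilde z$, apply the rule of Theorem \ref{th:cubic} to the pair $(\xi/L,\varepsilon y)$. By \eqref{eq:subg}, the conditional probability that $q_a(\xi_a)>L$ is at most a negligible number $\nu$. Set
\[
D_a=\PP(\mathcal B|\cF_a)+\sum_\xi\Big[2^{N-a}\exp\Big(\frac1{16}\sum_{k\le a}p_k(\xi_k)^2-\frac{L^2N}{64}\Big)+\sum_{k\le a}\mathbf 1_{q_k(\xi_k)>L}+(N-a)\nu\Big].
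\]
By \eqref{eq:subg} this is a supermartingale, and $D_0$ is negligible. By \eqref{eq:A}, $\tilde\E A$ is negligible too.

Since $D_N<1$, the conclusions of Lemma \ref{lem:good} and the hypotheses of Theorem \ref{th:cubic} hold $\tilde\PP$-almost surely. By homogeneity,
\[
|\nabla P(y)\cdot\tilde z|\le CL\big(\varepsilon^{-1}|y|^2+\varepsilon Q(y)\big).
\]
The same bound holds for $\nabla Q(y)\cdot\tilde z$. Indeed Cauchy--Schwarz, \eqref{eq:basic} and (iii) bound it by $CL|y|Q(y)^{1/2}$. It also holds for $\nabla W(y)\cdot(z-\tilde z)$, by (ii) and $|y|^3\le2N^{3/2}|y|Q(y)^{1/2}$. Choose $c_1$ small, and then $\delta_1=|g|L^2$ small. We obtain the large field bound
\begin{equation}\label{eq:large}
|g\omega^3\,\nabla W(y)\cdot z|\le g\omega^4\,(\re\kappa)\,Q(y)+\delta|y|^2=\re\big(g\omega^4W(y)\big)+\delta|y|^2 .
\end{equation}

\subsection{An exact representation}

Add to $B$ the complex drift $\beta_t=\Pi_tb_t+i\tau\dot y_t$. The resulting process is $z_t+\omega y_t$. We claim that
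\begin{equation}\label{eq:girs}
Z=\tilde\E\exp\Big(-gW(z+\omega y)-\int\beta\cdot dB-\frac12\int\beta\cdot\beta\,dt\Big).
\end{equation}

To see this, consider
\[
\mathcal Z(t,x)=\int_{\omega\R^{N^3}}\frac{d\xi}{(2\pi)^{N^3/2}}\;e^{-\frac12\xi\cdot\xi-gW(x+C_t^{1/2}\xi)} .
\]
It is entire in $x$, with $\mathcal Z(0,0)=Z$ and $\mathcal Z(N,\cdot)=e^{-gW}$. Integration by parts gives $\partial_t\mathcal Z+\frac12\Tr\Pi_t\nabla^2\mathcal Z=0$. By It\^o's formula
\[
\mathcal Z(t,z_t+\omega y_t)\exp\Big(-\int_0^t\beta\cdot dB-\frac12\int_0^t\beta\cdot\beta\,ds\Big)
\]
is a local martingale under $\tilde\PP$.

In this paragraph constants may depend on $N$ and $g$. By (iv), $z_t$ and $\int|\Pi b|^2$ are bounded. Since $\re\omega^2>0$ and $\re(g\omega^4W)$ is a positive definite quartic form, $\mathcal Z(t,z_t+\omega y_t)$ is bounded. The local martingale is thus at most $C\exp(-\int_0^t\re b\cdot dB+C\sqrt A+\tau^2A/2)$ in modulus. As $\tau^2/2<1/9$, its supremum is integrable by \eqref{eq:A} and the inequalities of H\"older and Doob. This proves \eqref{eq:girs}.

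\subsection{Bounds}

Write the exponent in \eqref{eq:girs} as $\varphi+\Theta$. Substituting $dB=dw+\dot y\,dt$ in the term $\int b\cdot dB$ gives
\[
\Theta=\cE-g\big[W(z+\omega y)-W(z)\big]-\omega\int b\cdot\dot y\,dt-i\tau\int\dot y\cdot dB+\frac{\tau^2}2A .
\]
Put $f=\cM\dot y$, that is $f_t=\Pi_tM_ty_t$. By (i), $\int|f|^2dt\le\delta^2A$. Integrating by parts with \eqref{eq:ito},
\[
\int b\cdot\dot y\,dt=b_N\cdot y-\int f\cdot dB+\int f\cdot\dot y\,dt .
\]
Since $b_N=\cE'-g\nabla W(z)$, the term of $W(z+\omega y)$ linear in $y$ cancels. We are left with
\begin{align*}
\Theta={}&\cE-\omega\,\cE'\cdot y-\frac{\omega^2}2\,y\cdot g\nabla^2W(z)\,y-g\omega^3\,\nabla W(y)\cdot z-g\omega^4W(y)\\
&+\int(\omega f-i\tau\dot y)\cdot dB-\omega\int f\cdot\dot y\,dt+\frac{\tau^2}2A .
\end{align*}
By (i), (ii) and \eqref{eq:large},
\[
\re\Theta\le1+\Big(\frac19+C\delta\Big)A+\int\re(\omega f)\cdot dB ,
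\]
with $C$ absolute. Fix $p,s>1$ with $ps/9<1/8$, and let $s'$ be the exponent conjugate to $s$. Apply H\"older's inequality, compensating the stochastic integral by its quadratic variation, which is at most $2\delta^2A$. We get
\[
\tilde\E\,e^{p\re\Theta}\le e^p\Big(\tilde\E\,e^{s(p/9+C\delta+s'p^2\delta^2)A}\Big)^{1/s}.
\]
We fix $\delta$ so that the coefficient of $A$ is at most $1/8$. By \eqref{eq:A}, $e^\Theta$ is then bounded in $L^p(\tilde\PP)$, uniformly in $N$ and $g$.

On the other hand $\tilde\E A$ is negligible. The two stochastic integrals therefore have negligible $L^2$ norms. On $\{A\le1\}$ the other terms of $\Theta$ are bounded by $CA$ plus a negligible quantity, by \eqref{eq:large} and $|W(y)|\le C|y|^4$. So $\Theta$ is negligible outside an event of negligible probability. On that event we use the $L^p$ bound. We conclude that
\begin{equation}\label{eq:main}
\Big|Z\exp\Big(-N^3\sum_{k\le K}a_k(N)g^k\Big)-1\Big|\le e^{-cK},\qquad K=\Big\lceil\frac{\delta_1N^{1/8}}{|g|}\Big\rceil .
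\end{equation}

\section{Uniform Borel summability}\label{sec:borel}

\subsection{Analyticity}

By \eqref{eq:main}, $Z$ does not vanish on $\cS(g_0)$. Add to $\varphi$ the principal logarithm of $Ze^{-\varphi}$. The result is a logarithm of $Z$ which tends to $0$ with $g$. It could only jump, by a multiple of $2\pi i$, where $K$ changes. There $\varphi$ changes by $N^3a_K g^K$, which is negligible by Lemma \ref{lem:count}, so there is no jump. Thus $F_N$ is holomorphic and
\begin{equation}\label{eq:log}
\Big|F_N-\sum_{k\le K}a_k(N)g^k\Big|\le2e^{-cK}.
\end{equation}

\subsection{Taylor expansion}

By Lemma \ref{lem:count}, $|a_k(N)g^k|\le t_k:=\big(C|g|(1+kN^{-1/8})\big)^k$. For $k\le K$ and $\delta_1$ small,
\[
t_{k+1}/t_k\le eC|g|\big(1+(k+1)N^{-1/8}\big)\le1/2 .
\]
The error in \eqref{eq:log} obeys $e^{-cK}\le(r/cK)^r\le(C|g|rN^{-1/8})^r$ for every $r\ge1$. If $r\le K$, the remainder at order $r$ is at most $2t_r$ plus this error. If $r>K$, we must instead add $\sum_{K<k<r}t_k$. In that case $|g|rN^{-1/8}\ge\delta_1$, so this sum is at most $(C'|g|(1+rN^{-1/8}))^r$. This proves \eqref{eq:gevrey}.

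The right side of \eqref{eq:gevrey} is at most $(C'|g|)^rr!$, and $\cS(g_0)$ contains a disk tangent to the imaginary axis at the origin. The Nevanlinna--Sokal theorem \cite{Sokal} then gives Borel summability, with constants independent of $N$. Theorem \ref{th:borel} is proved.

\subsection{The $1/N$ expansion}

The bound $|a_{k,d}|\le C^kk^{4d}$ shows that all the $F^{(d)}$ converge in one disk. Take $r=\lceil N^{1/8}\rceil$ in \eqref{eq:gevrey}. For $g_0$ small the remainder is at most $2^{-r}$, and the tails $\sum_{k\ge r}a_{k,d}g^k$ are $O(2^{-r})$ for each fixed $d$. For $k<r$ and $N$ large,
\[
\sum_{d\ge d_0}|a_{k,d}|N^{-d}\le C^k\sum_{d\ge d_0}(k^4/N)^d\le2C^kk^{4d_0}N^{-d_0}.
\]
Summing against $|g|^k$ proves the expansion of $F_N$.

The convergence $F_N\to F^{(0)}$ is uniform and the functions are holomorphic, so their derivatives converge too. Differentiation and a rescaling of $x$ give
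\[
\frac{\langle x\cdot x\rangle}{N^3}=1+4g\,\partial_gF_N,\qquad
\frac{g\langle Q\rangle}{N^3}=-\partial_\kappa F_N,\qquad
\frac{\langle iP+\kappa Q\rangle}{N^3}=-\partial_gF_N .
\]
The expression \eqref{eq:melon} for $F^{(0)}$ is stationary in $G$. Hence $\partial_\kappa F^{(0)}=-\frac34gG^2$ and $\partial_gF^{(0)}=-\frac14gG^4-\frac34\kappa G^2$. The three limits follow, and Theorem \ref{th:limit} is proved.

\end{document}
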